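# An Order-Three Barrier for Agnostic Physical Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Agnostic Equilibrium Propagation (Æqprop) trains an unknown physical system by homeostatic control and nudging. However stiff the system is, no step increases a certain Lyapunov function, which in the best known variant matches the loss to second order in the nudge. We determine how far this guarantee can be improved. Averaging two homeostatic controls yields a Lyapunov function of order three. No procedure has a stiffness-free guarantee of progress of order four, even if it is adaptive and randomized, applies arbitrary control energies to the parameters, and measures all derivatives exactly. For convex losses that respond smoothly to nudging, the optimal excess loss after $N$ equilibrations is of order $N^{-1/2}$ with negative nudges, $N^{-2/3}$ with positive nudges, and $N^{-3/4}$ with both. Further smoothness does not improve these rates.

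## 1 Introduction

A physical system that relaxes to equilibrium solves a minimization problem. Equilibrium propagation (Eqprop) uses this to estimate loss gradients, by comparing equilibria in which the output is nudged towards its target with different strengths [Scellier and Bengio, 2017].

Scellier, Mishra, Bengio and Ollivier [2022] showed that relaxation can carry out the parameter update as well. In their procedure, Æqprop, an operator holds the parameters still with control knobs, then freezes the knobs, changes the nudge, and lets the parameters move. They proved that this admits a Lyapunov function at every step size. The operator thus needs no bound on the *stiffness* of the system, that is, on the curvature of its energy and loss in the parameters. The price is a bias. For nudges of size $\beta$, the Lyapunov function differs from the loss by $O(\beta)$ in the Optimistic and Pessimistic variants, and by $O(\beta^2)$ in the Centered variant.

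For gradient estimation alone, finite differences with more nudges reduce the bias to any order [Zucchet and Sacramento, 2022]. One might expect the same of the stiffness-free guarantee. We show that it can be improved by exactly one order.

The improvement comes from *Averaged Æqprop*, which has two stages:

1. Hold the parameters still at two different nudges, and record the two knob settings.
2. Freeze the knobs at a weighted average of these settings, and release the parameters at a third nudge.

This gives a Lyapunov function of order three, or of order two if negative nudges are forbidden (Theorem 1). For convex losses it gives a convergence rate that depends on neither stiffness nor dimension (Theorem 2).

Our main results show that these procedures are optimal. If the cost at equilibrium is a quadratic polynomial in the nudge, Averaged Æqprop minimizes the true loss at rate $1/N$. If it is a cubic polynomial, no procedure can guarantee to remove even one percent of the excess loss within any prescribed number of equilibrations (Theorem 3). The same construction gives the minimax rate for every degree of smoothness, up to absolute constants (Theorem 4).

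## 2 Averaged Æqprop: a Monotone Procedure of Order Three

We fix one training example, or one full batch, and drop it from the notation. A *system* consists of a smooth energy $E(\theta,s)$ and a smooth cost $C(s)\ge0$, where $\theta\in\mathbb R^d$ is the parameter and $s\in\mathcal S$ is the state. The allowed nudges form an interval $I$, which is one of $[-1,0]$, $[0,1]$ and $[-1,1]$. For $\beta\in I$, we assume that $E(\theta,\cdot)+\beta C$ has a unique minimizer $s_\beta(\theta)$, smooth in $(\beta,\theta)$. Set
$$F(\beta,\theta):=\min_s\{E(\theta,s)+\beta C(s)\},\qquad \mathcal L(\theta):=C(s_0(\theta)).$$
The goal is to minimize the loss $\mathcal L$. Stationarity of $s_\beta$ gives
$$\partial_\beta F(\beta,\theta)=C(s_\beta(\theta)),\qquad\text{so that}\qquad \mathcal L=\partial_\beta F(0,\cdot).\tag{1}$$
We call $\partial_\beta F$ the *nudged cost*. Control knobs $u\in\mathbb R^d$ act through the coupling energy $\|u-\theta\|^2/2\varepsilon$, where $\varepsilon>0$ is fixed. Gradients $\nabla$ are taken in $\theta$.

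**The procedure.** A *scheme* consists of holding nudges $a_i\in I$, weights $\lambda_i\ge0$ of sum one, and a release nudge $b\in I$, such that
$$\gamma:=b-\sum_i\lambda_ia_i>0.$$
Given an amplitude $\beta\in(0,1]$, one step from $\theta_{t-1}$ is as follows.

1. For each $i$, apply the nudge $a_i\beta$ and find by homeostatic control a knob value $u_i$ such that
$$\theta_{t-1}\in\arg\min_\theta\{\|u_i-\theta\|^2/2\varepsilon+F(a_i\beta,\theta)\}.\tag{2}$$
2. Freeze the knobs at $\bar u:=\sum_i\lambda_iu_i$, apply the nudge $b\beta$, and read
$$\theta_t\in\arg\min_\theta\{\|\bar u-\theta\|^2/2\varepsilon+F(b\beta,\theta)\}.\tag{3}$$

With one holding nudge this is Æqprop. With two, it needs one more equilibration and one stored number per knob. It uses no knowledge of $E$.

The scheme has *order* $r$ if $b^k=\sum_i\lambda_ia_i^k$ for $2\le k\le r$. Its error constant is
$$\kappa:=\frac{|b|^{r+1}+\sum_i\lambda_i|a_i|^{r+1}}{\gamma\,(r+1)!}.$$
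The first three rows below are the variants of Scellier et al. [2022]. The last two use averaging.

| Scheme | $a_i$ | $\lambda_i$ | $b$ | $\gamma$ | $r$ | $\kappa$ |
|---|---|---|---|---|---|---|
| Pessimistic | $-1$ | $1$ | $0$ | $1$ | 1 | $1/2$ |
| Optimistic | $0$ | $1$ | $1$ | $1$ | 1 | $1/2$ |
| Centered | $-1/2$ | $1$ | $1/2$ | $1$ | 2 | $1/24$ |
| One-sided | $0,\ 1$ | $3/4,\ 1/4$ | $1/2$ | $1/4$ | 2 | $1/4$ |
| Skewed | $-1/3,\ 1$ | $27/32,\ 5/32$ | $1/2$ | $5/8$ | 3 | $11/720$ |

**Theorem 1.** *For a scheme of order $r$, define*
$$V_\beta(\theta):=\frac{F(b\beta,\theta)-\sum_i\lambda_iF(a_i\beta,\theta)}{\gamma\beta}.$$
*For all $\varepsilon>0$ and $\beta\in(0,1]$, every step (2)–(3) satisfies $V_\beta(\theta_t)\le V_\beta(\theta_{t-1})$. Moreover $V_\beta(\theta)=\mathcal L(\theta)+O(\beta^r)$ as $\beta\to0$. If the nudged cost is a polynomial in the nudge of degree less than $r$, then $V_\beta=\mathcal L$.*

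This theorem needs no convexity. All theorems are proved in the appendices.

**Remark.** The stationarity conditions of (2) and (3) give
$$\theta_t=\theta_{t-1}-\gamma\varepsilon\beta\,\nabla V_\beta(\theta_{t-1})-\varepsilon\,[\nabla F(b\beta,\theta_t)-\nabla F(b\beta,\theta_{t-1})].$$
The update is therefore a gradient step with learning rate $\gamma\varepsilon\beta$, plus an implicit correction supplied by the system.

## 3 Stiffness-Free Progress: A Convergence Rate

A procedure that never moves is also monotone. To compare procedures, we need to know how much progress they guarantee.

Call a system *admissible* if:

- the loss $\mathcal L$ is convex and attains its minimum $\mathcal L^*$ at some $\theta^*$;
- for each $\beta\in I$, the function $G_\beta(\theta):=\|\theta\|^2/2\varepsilon+F(\beta,\theta)$ is strongly convex.

The second condition makes (2) and (3) uniquely solvable. It is close to necessary: if homeostatic control is possible at every $\theta$, then $G_\beta$ has a supporting hyperplane at every point, and so is convex.

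Given an initial parameter $\theta_0$, two kinds of constants describe the problem.

**The work.** Write $D_G(\theta',\theta):=G(\theta')-G(\theta)-\langle\nabla G(\theta),\theta'-\theta\rangle$, and set
$$\Delta:=\max_{\beta\in I}D_{G_\beta}(\theta^*,\theta_0).$$
This is the energy needed to push the parameter to $\theta^*$ while the knobs stay at the setting that holds $\theta_0$.

**The sensitivity to nudging.** Consider the convex set
$$\Theta:=\{\theta:\mathcal L(\theta)-\mathcal L^*\le2(\mathcal L(\theta_0)-\mathcal L^*)\},$$
and define
$$|f|_\Theta:=\sup_{\theta,\theta',\theta''\in\Theta}\langle\nabla f(\theta),\theta'-\theta''\rangle,\qquad M_k:=\sup_{\beta\in I}\big|\partial_\beta^k\,C(s_\beta(\cdot))\big|_\Theta .$$
The seminorm $|f|_\Theta$ bounds the oscillation of $f$ on $\Theta$, and is at most $\operatorname{diam}(\Theta)\sup_\Theta\|\nabla f\|$. It is invariant under affine changes of coordinates. All $M_k$ are finite when $\Theta$ is bounded.

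**Theorem 2.** *On an admissible system, $T$ steps of a scheme of order $r$ give*
$$\min\{\mathcal L(\theta_0),\mathcal L(\theta_T)\}-\mathcal L^*\le\frac{\Delta}{\gamma\beta T}+2\kappa M_r\beta^r.\tag{4}$$

Neither the dimension nor a Hessian bound appears in (4). A larger nudge speeds up learning and increases the bias. Balancing the two terms gives the rate $T^{-r/(r+1)}$, so each additional order would improve the exponent.

## 4 Negative, Positive, and Two-Sided Nudging: the Order Barrier

Define the *critical order*
$$r_I:=\begin{cases}1&\text{if }I=[-1,0],\\2&\text{if }I=[0,1],\\3&\text{if }I=[-1,1].\end{cases}$$
It is attained by the Pessimistic, One-sided and Skewed schemes, respectively.

The obstruction to going further comes from three polynomials:
$$P_1(y)=\tfrac12(1+y)^2,\qquad P_2(y)=y(1-y)^2,\qquad P_3(y)=(1+y)^2(1-y/2)^2.\tag{5}$$
For $\sigma>0$, the polynomial $q(\beta)=\sigma P_{r_I}(\beta/\sigma)$ has degree $r_I+1$, is nonnegative on $I$, and satisfies $q'(0)=1$. By choosing $\sigma$, we can make it vanish at any given nonzero $b\in I$. A scheme of order $r_I+1$ would then satisfy
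$$\gamma=q(b)-\sum_i\lambda_iq(a_i)\le0,$$
which is impossible. If $b=0$, order two already forces $\sum_i\lambda_ia_i^2=0$, and hence $\gamma=0$.

This argument only concerns averaged schemes. It leaves open line searches, momentum, random nudges, other couplings, and Newton-type methods. To cover all of these, we give the operator much more power. In one *phase*:

- The operator chooses a nudge $\beta\in I$ and any control energy $Q:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ that is lower semicontinuous, bounded below, and finite somewhere.
- The system moves to a global minimizer of $Q(\theta)+E(\theta,s)+\beta C(s)$. Ties are broken by taking the lexicographically first $\theta$. If there is no such point, nothing is returned; this never happens in our examples.
- The operator observes this $\theta$, together with the value and all derivatives of $E$ at $(\theta,s)$ for every $s\in\mathcal S$.

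A quadratic $Q$ gives the release (3). Taking $Q$ finite at a single point reproduces homeostatic control. Per-component couplings, nonconvex couplings and hard constraints are all allowed. The exact gradient and Hessian of the loss are available at every visited point.

An *$N$-phase procedure* knows $d$, $C$, $\varepsilon$ and $\theta_0$. It chooses $N$ phases and then an output $\theta_{\rm out}$. Each choice is a measurable function of a random seed and the earlier observations.

**Theorem 3 (Order barrier).** *Let $N\ge1$, $\bar\Delta>0$, $\delta>0$ and $\eta\in(0,1)$. There is a random admissible system, with a scalar state and the cost $C(s)=s^2/2$, such that:*

- *the nudged cost is a polynomial in $\beta\in I$ of degree at most $r_I$, so that $M_r=0$ for all $r>r_I$;*
- *$\Delta\le\bar\Delta$ and $\mathcal L(\theta_0)-\mathcal L^*\le\delta$;*
- *every $N$-phase procedure has $\mathcal L(\theta_{\rm out})-\mathcal L^*\ge(1-\eta)\delta$ with probability at least $1-\eta$.*

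Since $\delta$ is arbitrary, no procedure satisfies a bound like (4) with $r>r_I$, even if the first term is replaced by any finite function of $\Delta$, $\beta$ and $N$ that is nondecreasing in $\Delta$. In contrast, if the nudged cost has degree less than $r_I$, Theorems 1 and 2 give an excess loss of at most $4\Delta/T$ after $3T$ phases.

A procedure might still benefit from high-order smoothness when the lower derivatives are bounded too. The next theorem rules this out. Let $\mathcal C_p(\bar\Delta,M)$ be the class of admissible systems with initial points, in any dimension, such that $\Delta\le\bar\Delta$ and $M_1,\dots,M_p\le M$.

**Theorem 4 (Minimax rate).** *Let $p\ge1$, $\bar\Delta,M>0$ and $N\ge\max(5,\bar\Delta/M)$. Set*
$$r:=\min(p,r_I),\qquad R:=M^{\frac1{r+1}}\Big(\frac{\bar\Delta}{N}\Big)^{\frac r{r+1}}.$$
*Then*
$$10^{-6}R\ \le\ \inf_{N\text{-phase procedures}}\ \sup_{\mathcal C_p(\bar\Delta,M)}\ \mathbb E\,[\mathcal L(\theta_{\rm out})-\mathcal L^*]\ \le\ 29R.$$
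*The upper bound is attained by a scheme from Section 2.*

The rates, with a scheme attaining each, are as follows.

| Nudges | $p=1$ | $p=2$ | $p\ge3$ |
|---|---|---|---|
| $[-1,0]$ | $N^{-1/2}$, Pessimistic | $N^{-1/2}$, Pessimistic | $N^{-1/2}$, Pessimistic |
| $[0,1]$ | $N^{-1/2}$, Optimistic | $N^{-2/3}$, One-sided | $N^{-2/3}$, One-sided |
| $[-1,1]$ | $N^{-1/2}$, Optimistic | $N^{-2/3}$, Centered | $N^{-3/4}$, Skewed |

## 5 An Illustration: a Chain with a Moving Weak Link

This section describes the hard systems informally. The construction and its proof are in Appendix B.

Take a chain of beads at positions $x_1,\dots,x_n$, all initially at $0$, attached to a fixed point $x_0=1$. The loss is the total stretch $\sum_k|x_{k-1}-x_k|$. It cannot fall below its initial value until the last bead moves. Divide the chain into $N+1$ blocks of $m$ links, and take the energy
$$\sum_{k=1}^nq_k(\beta)\,|x_{k-1}-x_k|+2h\sum_{t=1}^{N+1}|x_{tm}|.$$
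Link $k$ can transmit a force of at most $q_k(\beta)$. The second sum acts as friction on the last bead of each block. By (1), this energy has the desired loss as long as every $q_k'(0)$ equals $1$.

We take the $q_k$ to be rescalings of one polynomial in (5), with zeros spread finely over $I$. Then, at every nudge, each block contains a link of strength at most $h$. That link is too weak to pull the last bead of its block against the friction.

The beads correspond to random directions in a space of high dimension, so the operator cannot act on a bead before discovering its direction. Each phase then uncovers at most one block, and the last bead is still in place after $N$ phases.

If the energy is multiplied by $\delta$, the work is about $\delta hN$ and the sensitivity to nudging is about $\delta h^{-r_I}$. Letting $h\to0$ leads to Theorem 3, and balancing the two quantities leads to Theorem 4.

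## 6 Related Work

Our results connect work on the bias of nudging with work on the complexity of optimization.

**Finite nudging.** Theorem 1 extends the Lyapunov theorem of Scellier et al. [2022], and its proof reuses their comparison of two minimizers. Centered nudging is due to Laborieux et al. [2021]. Zucchet and Sacramento [2022] describe multi-point forward differences for Eqprop; the One-sided scheme realizes the three-point formula as a monotone update. Laborieux and Zenke [2022] obtain exact gradients from complex nudges. These three works concern gradient estimation, which is free in our lower bound. Scellier et al. [2023] compare the signs of the nudge experimentally, and point out that the surrogate loss of ordinary Eqprop is not a Lyapunov function for it.

In stochastic bilevel optimization with bounded curvature, Chen et al. [2025] show that differences of order $p$ improve the rate for every $p$, and Pan and Yang [2026] prove lower bounds with the same exponents. The saturation in Theorem 4 does not occur in that setting. It is closer in spirit to the order barrier of Dahlquist [1963] for A-stable linear multistep methods.

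**Bregman methods.** On admissible systems, (2)–(3) is an instance of the difference-of-convex algorithm [Pham Dinh and Le Thi, 1997], which can be read as a Bregman proximal method [Faust et al., 2023]. Theorem 2 adapts the argument of Chen and Teboulle [1993] to a surrogate that need not be convex. Dragomir et al. [2022] prove that the $1/N$ rate of Bregman gradient descent is optimal among methods that query one fixed kernel and stay in the span of past answers. We borrow from them the use of a friction term.

**Proximal lower bounds.** Chains whose links are split among several functions appear in Arjevani and Shamir [2015]. The closest construction to ours is that of Woodworth and Srebro [2016], from which we take the chain of absolute differences, the random directions, and the dead zones that hide them. Their algorithms choose among finitely many functions and add a quadratic control. Here the operator chooses from a continuum of energies, the objective is the derivative of that family, and the control is arbitrary. The new ingredients are the link strengths (5), which locate the critical order, and the comparison in Lemma 9, which handles arbitrary controls.

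## 7 Discussion, Limitations, and Conclusion

The stiffness-free guarantee of Æqprop extends to order three and no further. In the worst case, three phases per step with a quadratic coupling perform as well, up to a constant, as any control strategy with exact derivatives. The signs of the nudge also play different roles. Positive nudges alone can match the order of Centered Æqprop. This may be useful because negative nudges can make the energy unbounded below, as Scellier et al. [2022] observed.

The upper bounds concern a fixed batch and exact equilibration. The rates also require a convex loss, although the Lyapunov property does not. We have not analyzed sampling of examples or measurement noise, and we report no experiments.

The lower bounds are worst-case statements. The hard systems are synthetic and have a large minimal loss. With the other constants fixed, their dimension and stiffness grow polynomially with $N$. Higher-order differences can therefore still help when either is bounded. Finally, our operator may act arbitrarily on the parameters, but acts on the state only through $\beta C$. Whether other ways of acting on the output can raise the critical order remains open.

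## A A General Lower Bound: Chains with Arbitrary Link Strengths

Both lower bounds follow from one statement. We say that smooth functions $q_1,\dots,q_m:\mathbb R\to\mathbb R$ form an *$(h,A,p)$-family*, with $h,A>0$ and $p\ge1$, if:

- $q_j\ge0$ on $I$ and $q_j'(0)=1$, for every $j$;
- $\min_jq_j(\beta)\le h$ for every $\beta\in I$;
- $|q_j^{(k)}|\le A$ on $I$, for every $j$ and $2\le k\le p+1$.

**Theorem 5.** *Take an $(h,A,p)$-family, $N\ge1$, $\delta>0$ and $\eta\in(0,1)$. There is a random admissible system, with $\mathcal S=(0,\infty)$ and $C(s)=s^2/2$, such that*
$$\Delta\le4\delta h(N+1),\qquad M_1,\dots,M_p\le126\,\delta A,\qquad\mathcal L(\theta_0)-\mathcal L^*\le\delta,$$
*and every $N$-phase procedure has $\mathcal L(\theta_{\rm out})-\mathcal L^*\ge(1-\eta)\delta$ with probability at least $1-\eta$. On $I$, each function $F(\cdot,\theta)$ is a linear combination of $q_1,\dots,q_m$ and a quadratic polynomial.*

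**Lemma 6.** *Let $r=\min(p,r_I)$. For every $m\ge1$ there is a $(36/m^2,\,11m^{2r},\,p)$-family. If $p\ge r_I$, it consists of polynomials of degree $r_I+1$.*

*Proof.* If $p<r_I$, take every $q_j$ equal to $m^{-2}(1+\sin(m^2\beta))$.

Otherwise, take $q_j(\beta)=\sigma_jP_r(\beta/\sigma_j)$ with $\sigma_j=j^2/m^2$. The first condition holds by (5).

For the second, let $y\in[0,1]$ and let $j\ge1$ be the least index with $\sigma_j\ge y$. Then $0\le\sigma_j-y\le2j/m^2$, so
$$\omega:=(\sigma_j-y)^2/\sigma_j\le4/m^2.$$
For $r=1$ we have $q_j(-y)=\omega/2$. For $r=2$ we have $q_j(y)\le\omega$. For $r=3$ we have $q_j(-y)\le9\omega/4$ and $q_j(2y)\le9\omega$. In each case the arguments cover $I$.

For the third, write $P_r(y)=\sum_i\pi_iy^i$. Since $m^{-2}\le\sigma_j\le1$, every derivative of $q_j$ of order at least two is bounded on $I$ by $m^{2r}\sum_{i\ge2}i!\,|\pi_i|$. This sum equals $1$, $10$ and $10.5$ for $r=1,2,3$. ∎

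*Proof of Theorem 3.* Apply Theorem 5 to the family of Lemma 6 with $p=r_I$, taking $m$ so large that $144\,\delta(N+1)/m^2\le\bar\Delta$. ∎

*Proof of Theorem 4.* Let $X:=(MN/\bar\Delta)^{1/(r+1)}\ge1$, so that $R=MX^{-r}=\bar\Delta X/N$.

For the upper bound, take a scheme of order $r$ from Section 2 whose nudges lie in $I$. It has $\gamma\ge1/4$ and $\kappa\le1/2$. Run it with $\beta=1/X$ for $T=\lfloor(N-2)/3\rfloor\ge N/7$ steps. Use two more phases to measure $\mathcal L(\theta_0)$ and $\mathcal L(\theta_T)$, and return the better point. By Theorem 2, the excess loss is at most $28R+R$.

For the lower bound, take $m=\lceil\sqrt X\rceil$, so that $X\le m^2\le4X$. Apply Theorem 5 to the family of Lemma 6, with $\delta=10^{-5}R$ and $\eta=1/2$. Then
$$\Delta\le288\,\delta N/X\le\bar\Delta,\qquad M_k\le126\cdot11\cdot4^3\,\delta X^r\le M\quad(1\le k\le p).$$
The random system therefore lies in $\mathcal C_p(\bar\Delta,M)$. The expected excess loss of any procedure, averaged over this system, is at least $\delta/4\ge10^{-6}R$. ∎

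## B Proofs

It remains to prove Theorems 1, 2 and 5.

- Sections B.1 and B.2 prove Theorems 1 and 2.
- Section B.3 constructs the systems of Theorem 5, and Section B.4 bounds their constants.
- Section B.5 shows that one phase uncovers at most one block.
- Section B.6 completes the proof of Theorem 5.

### B.1 Proof of the Lyapunov Property (Theorem 1)

The functions $\sum_i\lambda_i\|u_i-\theta\|^2$ and $\|\bar u-\theta\|^2$ differ by a constant. Since $\lambda_i\ge0$, averaging (2) gives
$$\frac{\|\bar u-\theta_{t-1}\|^2}{2\varepsilon}+\sum_i\lambda_iF(a_i\beta,\theta_{t-1})\le\frac{\|\bar u-\theta_t\|^2}{2\varepsilon}+\sum_i\lambda_iF(a_i\beta,\theta_t).$$
By (3),
$$\frac{\|\bar u-\theta_t\|^2}{2\varepsilon}+F(b\beta,\theta_t)\le\frac{\|\bar u-\theta_{t-1}\|^2}{2\varepsilon}+F(b\beta,\theta_{t-1}).$$
Adding these and dividing by $\gamma\beta$ gives $V_\beta(\theta_t)\le V_\beta(\theta_{t-1})$.

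Now expand $F(\cdot,\theta)$ at $0$ to degree $r$ in the definition of $V_\beta$. The terms of degrees $0$ and $2,\dots,r$ cancel, and the linear term gives $\mathcal L$ by (1). The remainder at a nudge $y$ is
$$\frac{y^{r+1}}{r!}\int_0^1(1-\tau)^r\,\partial_\beta^{r+1}F(\tau y,\theta)\,d\tau.$$
This proves the other two claims. ∎

Applying $|\cdot|_\Theta$ to the same remainders gives
$$|V_\beta-\mathcal L|_\Theta\le\zeta:=\kappa M_r\beta^r.\tag{6}$$

### B.2 Proof of the Convergence Rate (Theorem 2)

We may assume $\mathcal L(\theta_0)-\mathcal L^*>\zeta$, since otherwise (4) holds. Write $V=V_\beta$ and $H:=\sum_i\lambda_iG_{a_i\beta}$. Then $H$ is convex, $G_{b\beta}=H+\gamma\beta V$, and (2) gives $\bar u=\varepsilon\nabla H(\theta_{t-1})$. Hence $\theta_t$ minimizes
$$J_t:=\gamma\beta V+D_H(\cdot,\theta_{t-1}).$$
This function is convex, because it differs from $G_{b\beta}$ by an affine function.

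*The iterates stay in $\Theta$.* On the segment $[\theta_{t-1},\theta_t]$ we have
$$\gamma\beta V\le J_t\le J_t(\theta_{t-1})=\gamma\beta V(\theta_{t-1}).$$
So $V\le V(\theta_0)$ along the polygonal path through the iterates. If this path left $\Theta$, it would contain a point $\theta\in\Theta$ with $\mathcal L(\theta)-\mathcal L(\theta_0)=\mathcal L(\theta_0)-\mathcal L^*>\zeta$. But (6) gives $\mathcal L(\theta)-\mathcal L(\theta_0)\le V(\theta)-V(\theta_0)+\zeta\le\zeta$.

*Progress.* Stationarity of $J_t$ gives $\nabla H(\theta_{t-1})-\nabla H(\theta_t)=\gamma\beta\nabla V(\theta_t)$. Expanding the definition of $D_H$,
$$\begin{aligned}D_H(\theta^*,\theta_{t-1})-D_H(\theta^*,\theta_t)&=D_H(\theta_t,\theta_{t-1})+\gamma\beta\langle\nabla V(\theta_t),\theta_t-\theta^*\rangle\\&\ge\gamma\beta\,(\mathcal L(\theta_t)-\mathcal L^*-\zeta),\end{aligned}$$
by (6) and the convexity of $\mathcal L$. Sum over $t$ and use $D_H(\theta^*,\theta_0)\le\Delta$. Some $t\le T$ then satisfies $\mathcal L(\theta_t)-\mathcal L^*\le\Delta/(\gamma\beta T)+\zeta$. Finally, $V(\theta_T)\le V(\theta_t)$ and (6) give $\mathcal L(\theta_T)\le\mathcal L(\theta_t)+\zeta$. ∎

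### B.3 Construction of the Hard Systems

We first show how to obtain a system from a prescribed function $F$.

**Lemma 7.** *Let $F$ be smooth on $\mathbb R\times\mathbb R^d$. Assume that $\partial_\beta^2F$ is bounded above by a negative constant, and that $\partial_\beta F>0$ on $I\times\mathbb R^d$. For $s>0$, set*
$$E(\theta,s):=\max_{y\in\mathbb R}\{F(y,\theta)-ys^2/2\},\qquad C(s):=s^2/2.$$
*Then $(E,C)$ is a system, and $\min_s\{E+\beta C\}=F(\beta,\theta)$ for $\beta\in I$. This minimum is nondegenerate.*

*Proof.* The maximizer $y(\theta,s)$ is the unique solution of $\partial_\beta F(y,\theta)=s^2/2$. It is smooth by the implicit function theorem, so $E$ is smooth. We have $E+\beta C\ge F(\beta,\theta)$, with equality exactly when $y(\theta,s)=\beta$, that is, when $s=\sqrt{2\partial_\beta F(\beta,\theta)}$. The second derivative in $s$ at this point is $-s^2/\partial_\beta^2F>0$. ∎

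**Constants.** Take an $(h,A,p)$-family $q_1,\dots,q_m$. We may assume $|q_j''|\le3A/2$ on all of $\mathbb R$: multiply $q_j''$ by a suitable cutoff equal to $1$ near $I$ and integrate twice, leaving $q_j$ unchanged near $I$.

Let $n:=m(N+1)$, and define $q_k$ for $k\le n$ by $q_{k+m}=q_k$. *Block $t$* is the set of indices $(t-1)m<k\le tm$. Let $\nu:=2m+4$. Put $\nu_k:=\nu$ if $k$ is the first index of a block, and $\nu_k:=1$ otherwise. Let
$$K:=\sum_{k=1}^n\nu_k=3(m+1)(N+1).$$
Choose $c>0$ so small that
$$2Kc\le\eta,\qquad(\nu+1)\,c\,\max_Iq_1\le h.\tag{7}$$
In particular $(n+1)c\le Kc\le1/2$ and $(\nu+2)c\le1$. Choose a dimension
$$d\ge n+\frac{2(2N+1)n^2}{c^4\eta}.\tag{8}$$

**The chain.** Let $v_1,\dots,v_n$ be a uniformly random orthonormal family in $\mathbb R^d$. Set
$$x_0:=1,\qquad x_k:=\sqrt n\,\langle v_k,\theta\rangle,\qquad z_k:=x_{k-1}-x_k.$$
Let $\theta_0:=0$ and $\theta^*:=n^{-1/2}\sum_kv_k$. Then $\|\theta^*\|=1$, and every $x_k$ equals $1$ at $\theta^*$.

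**Smoothing.** Let $\rho$ be the convolution of $y\mapsto\max(0,y-c)$ with a smooth even probability density supported in $[-c,c]$. It is smooth and convex, vanishes for $y\le0$, and equals $y-c$ for $y\ge2c$. It satisfies
$$0\le\rho'\le1,\qquad\max(0,y-c)\le\rho(y)\le\max(0,y).$$
The width of the dead zones will be the smooth convex function
$$w(\theta):=c\,\big(1+\rho(\|\theta\|^2-1)\big).$$
It equals $c$ on the unit ball, and everywhere
$$w\ge c,\qquad c\|\theta\|^2\le2w.\tag{9}$$
Define
$$\varphi_k:=\rho(|z_k|-\nu_kw),\qquad\psi_t:=\rho(|x_{tm}|-w),\qquad\ell_k:=\nu_kw+\varphi_k,\qquad\Lambda:=\sum_{k=1}^n\ell_k.$$
These functions are smooth, because $\varphi_k$ and $\psi_t$ vanish near the kinks of the absolute values. The map $(y,y')\mapsto y'+\rho(y-y')$ is convex and nondecreasing in both arguments, so $\ell_k$ and $w+\psi_t$ are convex. Also,
$$\Lambda\ge Kw,\qquad\Lambda\ge\sum_k|z_k|-nc.\tag{10}$$
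By Cauchy–Schwarz and (9), $\sum_k|z_k|\le1+2n\|\theta\|\le1+w+2n^2/c$. Therefore
$$\Lambda\le\Omega:=2Kw+1+2n^2/c.\tag{11}$$
Neither $w$ nor $\Omega$ depends on the $v_k$.

**The energy.** Define
$$F(\beta,\theta):=\delta\Big[\sum_{k=1}^nq_k(\beta)\,\ell_k+2h\sum_{t=1}^{N+1}(w+\psi_t)+A\,(5+4\beta-\beta^2)\,\Omega\Big].\tag{12}$$
The last term ensures the hypotheses of Lemma 7. Indeed, (11) gives
$$\partial_\beta^2F\le\delta A\,(3\Lambda/2-2\Omega)\le-\delta A/2.$$
On $I$ we have $q_k'\ge-A$ and $4-2\beta\ge2$, so $\partial_\beta F\ge\delta A(2\Omega-\Lambda)>0$. Thus (12) defines a system.

### B.4 Admissibility and Bounds on the Constants

For $\beta\in I$, (12) is a nonnegative combination of convex functions. So $G_\beta$ is strongly convex. The loss
$$\mathcal L=\delta\,(\Lambda+4A\Omega)$$
is convex too. Both $\Lambda$ and $\Omega$ are minimal at $\theta^*$, where $\Lambda=Kc$. The system is therefore admissible, and
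$$\mathcal L(\theta)-\mathcal L^*\ge\delta\,(\Lambda(\theta)-Kc),\qquad\mathcal L(0)-\mathcal L^*=\delta\varphi_1(0)=\delta\,(1-(\nu+1)c)\le\delta.\tag{13}$$

**Sensitivity to nudging.** By (13), $\Lambda\le5/2$ on $\Theta$. By (9) and (10), every point of $\Theta$ thus satisfies $\sum_k|z_k|\le3$ and $Kc\|\theta\|^2\le6$. For $\theta,\theta',\theta''\in\Theta$, it follows that
$$K\,|\langle\nabla w(\theta),\theta'-\theta''\rangle|\le2Kc\,\|\theta\|\,(\|\theta'\|+\|\theta''\|)\le24.$$
In particular $|\Omega|_\Theta\le48$. The gradient $\nabla\ell_k$ is a convex combination of $\pm\nabla z_k$ and $\nu_k\nabla w$, so
$$\sum_k|\langle\nabla\ell_k(\theta),\theta'-\theta''\rangle|\le\sum_k|z_k(\theta')-z_k(\theta'')|+24\le30.$$
Differentiating (12) between $2$ and $p+1$ times in $\beta$ gives
$$M_1,\dots,M_p\le\delta A\,(30+2\cdot48)=126\,\delta A.$$

**Work.** The quantity $D_f(\theta^*,0)$ is linear in $f$. It vanishes for $f=w$, $f=\Omega$, and $f=\varphi_k$ with $k\ge2$. For the other terms,
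$$D_{\varphi_1}(\theta^*,0)=-\varphi_1(0)+1=(\nu+1)c,\qquad D_{\psi_t}(\theta^*,0)=\rho(1-c)\le1.$$
With (7), this gives $D_{F(\beta,\cdot)}(\theta^*,0)\le3\delta h(N+1)$ for $\beta\in I$.

The coupling adds $\|\theta^*\|^2/2\varepsilon$ to the work. To make this small, replace $E(\theta,s)$ by $E(\theta/\sigma,s)$, where $\sigma>0$ and $\sigma^2/2\varepsilon\le\delta h(N+1)$. The rescaled system has $\Delta\le4\delta h(N+1)$. Rescaling preserves admissibility, the $M_k$, the loss values and the set of $N$-phase procedures. We may therefore prove the lower bound in the original coordinates.

### B.5 One Phase Uncovers at Most One Block

For $0\le t\le N$, let $F^{(t)}$ be obtained from (12) by replacing $\varphi_k$ with $0$ for $k>tm$, and $\psi_\tau$ with $0$ for $\tau>t$. It depends only on $v_1,\dots,v_{tm}$, and $F^{(t)}\le F$ on $I\times\mathbb R^d$. The estimates following (12) apply to it as well, so it also defines a system.

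Fix a control energy $Q$. If $f$ is continuous and tends to $+\infty$ at infinity, the minimizers of $Q+f$ form a nonempty compact set. Write $\theta[f]$ for the lexicographically first one. All the energies used below qualify, since they are continuous and at least $2h\delta w$.

**Lemma 8.** *If $f\le g$ at $\theta[g]$, and $g\le f$ at $\theta[f]$, then $\theta[f]=\theta[g]$.*

*Proof.* We have
$$(Q+f)(\theta[f])\le(Q+f)(\theta[g])\le(Q+g)(\theta[g])\le(Q+g)(\theta[f])\le(Q+f)(\theta[f]).$$
All of these are equalities, so both points minimize both functions. The tie-breaking rule makes them equal. ∎

Fix also $\beta\in I$ and $1\le t\le N$, and write $e:=tm$. Let $k$ be the first index in block $t$ that minimizes $q_k(\beta)$. This is the weak link, and its strength $q:=q_k(\beta)$ is at most $h$. Define
$$f:=F^{(t)}(\beta,\cdot),\qquad g:=F^{(t-1)}(\beta,\cdot)+\delta\Big[\sum_{e-m<i<k}q_i(\beta)\varphi_i+q\,\rho(|x_{k-1}|-\nu_kw)+qw\Big].\tag{14}$$
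The comparison energy $g$ depends only on $v_1,\dots,v_{k-1}$.

Say that $v_i$ is *hidden at* $\theta$ if $|x_i(\theta)|<c\,w(\theta)$. This implies $|x_i(\theta)|<w(\theta)/2$.

**Lemma 9.** *Assume that $v_i$ is hidden at $\theta[g]$ for all $i\ge k$, and at $\theta[f]$ for all $i>e$. Then the phase $(Q,\beta)$ returns the same observation for the systems $F$ and $F^{(t)}$.*

*Proof.* By (14),
$$\frac{f-g}{\delta}=q\,\big[\varphi_k-\rho(|x_{k-1}|-\nu_kw)-w\big]+\sum_{k<i\le e}q_i(\beta)\varphi_i+2h\psi_t.\tag{15}$$
Since $\rho$ is $1$-Lipschitz, the bracket lies between $-|x_k|-w$ and $|x_k|-w$.

*Step 1: $f\le g$ at $\theta[g]$.* At this point $|x_i|<w/2$ for all $i\ge k$. So the bracket is negative, and the other terms of (15) vanish.

*Step 2: $g\le f$ wherever $|x_e|\ge(2m+3)w$.* For $k<i\le e$ we have $\nu_i=1$ and $q_i(\beta)\ge q$, and hence
$$q_i(\beta)\varphi_i\ge q\varphi_i\ge q\,(|z_i|-2w).$$
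There are at most $m-1$ such indices, and $\sum_{k<i\le e}|z_i|\ge|x_k|-|x_e|$. Also $\psi_t\ge|x_e|-2w$. Substituting in (15) and using $0\le q\le h$, we find at every point
$$\frac{f-g}{\delta}\ge-q\,\big(|x_e|+(2m-1)w\big)+2h\,(|x_e|-2w)\ge h\,\big(|x_e|-(2m+3)w\big).$$

*Step 3: $|x_e|<(2m+3)w$ at $\theta[f]$.* Otherwise, Steps 1 and 2 and Lemma 8 would give $\theta[f]=\theta[g]$. But $|x_e|<w/2$ at $\theta[g]$, a contradiction.

*Step 4: conclusion.* At $\theta[f]$, Step 3 and the second assumption give
$$|z_{e+1}|<\nu w,\qquad|z_i|<w\quad(i>e+1),\qquad|x_i|<w\quad(i>e).$$
These strict inequalities persist in a neighborhood of $\theta[f]$. Since $\nu_{e+1}=\nu$, every term removed in the definition of $F^{(t)}$ vanishes there. Thus $F=F^{(t)}$ in this neighborhood, for all real nudges.

Since $f\le F(\beta,\cdot)$ everywhere, with equality at $\theta[f]$, Lemma 8 gives $\theta[F(\beta,\cdot)]=\theta[f]$. So both systems return the same parameter. By the formula in Lemma 7, their energies agree near this parameter for all $s$. All the observed derivatives therefore agree. ∎

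### B.6 Proof of the General Lower Bound (Theorem 5)

Only the claim about procedures remains. Conditioning on the seed, we may assume that the procedure is deterministic.

Consider the *truncated run*, in which phase $t$ is answered by the system $F^{(t)}$. Let $(Q_t,\beta_t)$ be the choice made at phase $t$. Let $k_t$ be its weak link in block $t$, and let $\hat\theta_t$ and $\bar\theta_t$ be the corresponding points $\theta[f]$ and $\theta[g]$ of Section B.5. Let $\hat\theta_{\rm out}$ be the output. By induction on $t$:

- $Q_t$, $\beta_t$ and $k_t$ depend only on $v_1,\dots,v_{(t-1)m}$;
- $\bar\theta_t$ depends only on $v_1,\dots,v_{k_t-1}$;
- $\hat\theta_t$ depends only on $v_1,\dots,v_{tm}$;
- $\hat\theta_{\rm out}$ depends only on $v_1,\dots,v_{Nm}$.

Suppose that a point $\theta$ is determined by $v_1,\dots,v_j$, and let $i>j$. Given these vectors, $v_i$ is uniform on the unit sphere of their orthogonal complement. So the conditional mean of $x_i(\theta)^2$ is at most $n\|\theta\|^2/(d-n)$. By (9), $c^2w^2\ge c^4\|\theta\|^2/2$. Markov's inequality gives
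$$\mathbb P(v_i\text{ is not hidden at }\theta)\le\frac{2n}{c^4(d-n)}.$$
This also applies to $\bar\theta_t$ with $j=k_t-1$: condition first on $v_1,\dots,v_{(t-1)m}$, which fixes $k_t$.

By (8) and a union bound over at most $(2N+1)n$ events, the following all hold with probability at least $1-\eta$:

- for every $t\le N$, $v_i$ is hidden at $\bar\theta_t$ for all $i\ge k_t$;
- for every $t\le N$, $v_i$ is hidden at $\hat\theta_t$ for all $i>tm$;
- $v_n$ is hidden at $\hat\theta_{\rm out}$.

On this event, Lemma 9 shows by induction on $t$ that the run on the true system coincides with the truncated run. In particular $|x_n|<cw\le c\Lambda$ at $\theta_{\rm out}$. Since $\sum_k|z_k|\ge1-|x_n|$, (10) gives $(1+c)\Lambda(\theta_{\rm out})\ge1-nc$. Hence $\Lambda(\theta_{\rm out})\ge1-(n+1)c$. By (13) and (7),
$$\mathcal L(\theta_{\rm out})-\mathcal L^*\ge\delta\,\big(1-(n+1)c-Kc\big)\ge\delta\,(1-2Kc)\ge(1-\eta)\,\delta.\qquad∎$$
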